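# The largest gain from separate excess-of-loss treaties in multiple insurance lines of business

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much an insurer with $n$ lines of business can gain by choosing a dynamic excess-of-loss (XL) treaty for each line. Premiums follow the expected value principle, with loading $\eta$ for the insurer and $\eta_1\ge\eta$ for the reinsurer. Suppose first that the claim distributions are continuous with increasing mean residual life. For independent lines we find the exact supremum $\Gamma_n(\eta,\eta_1)$ of the factor by which the treaties multiply the survival probability. For the expected discounted dividends, the supremum lies between $\Gamma_n$ and $5\Gamma_n$. Under thinning dependence both results hold up to a factor determined by the claim frequencies. It follows that, for $n<1+\eta_1$, the largest dividend gain over one common XL treaty has order $\eta^{-(n-1)/(1+\eta_1)}$ as $\eta\to0$. For independent lines with arbitrary claims of finite mean, the exponent is at most $n/\eta_1$. Under any thinning dependence, no form of reinsurance multiplies the dividend value by more than $2(1+1/\eta)$.

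## 1 Introduction

Consider an insurer that writes several lines of business, pays dividends, and revises its reinsurance as its surplus changes. Masoumifard and Zokaei (2020b) allow a different treaty on each line. They characterize the optimal dividends through a Hamilton–Jacobi–Bellman (HJB) equation, and their numerical examples show that separate treaties do better than one common treaty. We ask how large this improvement can be. Three groups of earlier results bear on the question.

**Optimal dividends without reinsurance.** The problem is due to de Finetti (1957), and Gerber (1969) proved that band strategies are optimal in the compound Poisson model. Avram et al. (2007) and Loeffen (2008) treat it through scale functions, which we use to estimate the value without reinsurance.

**Dynamic reinsurance.** Schmidli (2001) and Hipp and Vogt (2003) maximize the survival probability over proportional and XL treaties, respectively. Azcue and Muler (2005) optimize dividends and reinsurance jointly. Their a priori bounds, also used by Masoumifard and Zokaei (2020b), limit the gain to a factor $1+\beta/\delta$, where $\beta$ is the event rate and $\delta$ the discount rate. This factor is unbounded as $\delta\to0$. It involves neither the price of reinsurance nor the number of treaties.

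**Several lines of business.** The thinning model is that of Wang and Yuen (2005). Masoumifard and Zokaei (2020a) maximize the survival probability of independent lines and compare separate and common treaties numerically. Chen et al. (2020) solve a dividend and reinsurance problem for two thinning-dependent lines in the diffusion approximation. We know of no earlier determination of the largest possible gain.

In this paper we determine it for XL treaties and continuous claim distributions with increasing mean residual life. Put $a=1/(1+\eta_1)$ and suppose $n(1+\eta)<1+\eta_1$. The largest gain over no reinsurance is then

$$\Gamma_n=\frac1{1-na}\Big[(1-na)\Big(1+\frac1\eta\Big)\Big]^{(n-1)a}.$$

For independent lines this is exact for survival and correct within a factor 5 for dividends. For dependent lines the upper bounds carry a further factor, which does not depend on the loadings or the claim sizes. Thus the gain from one treaty stays bounded as $\eta\to0$, while the gain from two does not.

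The main step is to show that the HJB equation for survival has a concave solution. This is a controlled counterpart of Brown's (1980) theorem that a decreasing failure rate makes the renewal function concave. Concavity identifies claim layers that are never worth ceding, and these layers force a definite amount of ruin. Portfolios with many separated claim sizes attain the resulting bound in the limit.

## 2 Model and problem formation

Events of class $k=1,\dots,m$ arrive as independent Poisson processes with rates $\beta_k$. An event of class $k$ hits the lines independently, line $i$ with probability $p_{ki}$. A hit on line $i$ causes a claim $U_i>0$ with distribution $F_i$ and finite mean. Claim sizes are independent of each other and of the hits.

We call $(\beta_k,p_{ki})$ the *frequency structure*. The lines are *independent* if each class can hit only one line. Line $i$ has claim rate $\nu_i=\sum_k\beta_kp_{ki}>0$, and $\nu=\sum_i\nu_i$.

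For a quantity $Z$ attached to an event, write $\mathcal E[Z]=\sum_k\beta_kE[Z\mid\text{class }k]$. Let $Y$ be the total claim of an event and $\lambda=\mathcal E[Y]$. The premium rate is $p=(1+\eta)\lambda$ with $\eta>0$, and the mean profit rate is $\mu=\eta\lambda$. We also use

$$\Pi_i(y)=\nu_iP(U_i>y),\qquad \lambda_i(y)=\int_y^\infty\Pi_i(s)\,ds,\qquad \Pi=\sum_i\Pi_i,\qquad d(y)=\mu+\sum_i\lambda_i(y).$$

The function $d$ decreases from $p$ to $\mu$. Some results require the following condition.

**(A)** Each $F_i$ is continuous, and each $\lambda_i$ is positive and log-convex.

Log-convexity says that the mean residual life $\lambda_i/\Pi_i$ is nondecreasing. Condition (A) covers exponential and Pareto (Lomax) claims, gamma and Weibull claims with shape at most one, and finite mixtures of these.

### 2.1 Control strategy

A treaty specifies the retained part $R\in[0,Y]$ of an event as a measurable function of its claims. With $\kappa=1+\eta_1$ and $\eta_1\ge\eta$, the net premium rate is $p_R=p-\kappa\,\mathcal E[Y-R]$. Separate XL treaties with priorities $M\in[0,\infty]^n$ correspond to

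$$R=\sum_{i\text{ hit}}U_i\wedge M_i,\qquad p_M=p-\kappa\sum_i\lambda_i(M_i).$$

A control strategy consists of a predictable choice of treaty and a predictable, nondecreasing, left-continuous dividend process $D$. No payment may exceed the current surplus. The surplus $X_t$ equals the initial capital $x$ plus net premiums, minus retained claims and dividends. Let $\tau$ be the time of ruin and $T_b$ the first time the surplus reaches $b$.

We allow $p_R\le0$. Our examples use only treaties with $p_R>0$, so the bounds also hold if this is required.

### 2.2 Problem formation

For $\delta>0$, the value function is the supremum of $E_x\int_0^\tau e^{-\delta t}\,dD_t$. We compare

$$V^0\le V^c\le V\le V^*.$$

These are the values with no reinsurance, with one common XL priority, with separate XL priorities, and with arbitrary treaties.

Let $\varphi^0\le\varphi^c\le\varphi$ be the optimal survival probabilities in the first three cases. Each is the supremum of $P_x(\tau=\infty,\ X_t\to\infty)$ over strategies that pay no dividends.

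### 2.3 Scale functions and supersolutions

Let $\psi(\theta)=p\theta-\mathcal E[1-e^{-\theta Y}]$. Let $\Phi>0$ solve $\psi(\Phi)=\delta$, and put $\ell=1/\Phi$. The scale function $W_\delta$ has Laplace transform $1/(\psi(\theta)-\delta)$, and $W=W_0$. The following facts about the uncontrolled surplus are standard (Kyprianou 2014, Chapter 8):

$$E_x[e^{-\delta T_b};T_b<\tau]=\frac{W_\delta(x)}{W_\delta(b)}\quad(x\le b),\qquad \varphi^0=\mu W,\qquad W_\delta(0)=\frac1p,\qquad W\le W_\delta. \tag{1}$$

Comparing transforms shows that $pe^{-\Phi x}W_\delta(x)$ is the renewal function of the defective density

$$y\mapsto p^{-1}\mathcal E[e^{-\Phi Y}1_{\{Y>y\}}]. \tag{2}$$

The same holds for $pW$ with $\Phi=0$. Hence $W$ is subadditive and $W_\delta(x)\le e^{\Phi x}W(x)$.

Functions on $[0,\infty)$ are extended by zero to the negative axis. The generator under priorities $M$ is

$$\mathcal L_Mu(x)=p_Mu'(x)-\mathcal E[u(x)-u(x-R)].$$

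**Definition 2.1.** A *supersolution* is a positive, nondecreasing, locally Lipschitz function $u$ on $[0,\infty)$, together with a locally bounded Borel version $u'$ of its derivative, such that $\mathcal L_Mu(x)\le0$ for all $x\ge0$ and all $M$.

## 3 Main results

All proofs are in Appendix A. Two lemmas connect dividends with survival.

**Lemma 3.1.** *We have $V^*(x)\le x+\ell$. Moreover $\delta V(x)\to\mu\varphi(x)$ as $\delta\to0$, and likewise for $(V^c,\varphi^c)$ and $(V^0,\varphi^0)$.*

**Lemma 3.2.** *Let $u$ be a supersolution with $cW\le u\le\Gamma cW$ for constants $c>0$ and $\Gamma\ge1$. Then $\varphi\le\Gamma\varphi^0$. In addition:*

*(i) if $u'$ is nonincreasing, then $V\le5\Gamma V^0$;*

*(ii) if $u'/u$ is nonincreasing, then $V\le17\Gamma V^0$.*

*If $\mathcal L_Mu\le0$ holds only for common priorities, the conclusions hold for $\varphi^c$ and $V^c$.*

The next proposition supplies the function to which we apply part (i).

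**Proposition 3.1.** *Suppose the lines are independent, (A) holds and $\eta_1>\eta$. There is a nonincreasing $g:[0,\infty)\to(0,\nu/p]$ such that $f(x)=1+\int_0^xg$, with $f'=g$, satisfies $\max_M\mathcal L_Mf(x)=0$ for every $x\ge0$.*

The matching examples come from the following construction.

**Proposition 3.2.** *Fix a frequency structure. Let $m_1,\dots,m_J>0$ have sum one, assign each $j$ to a line $i(j)$, and put $d_j=\eta+\sum_{l\ge j}m_l$. Call $j$ free if*

$$\kappa\sum_{l\ge j,\ i(l)=i(j)}m_l<d_j .$$

*For every $\varepsilon>0$ there are finite mixtures of exponential distributions $F_1,\dots,F_n$ such that*

$$\frac{\varphi(0)}{\varphi^0(0)}\ge\prod_{j\text{ free}}\frac{d_j}{d_{j+1}}-\varepsilon .$$

With $a=1/(1+\eta_1)$, define

$$\Gamma_n=\begin{cases}\dfrac1{1-na}\big[(1-na)(1+1/\eta)\big]^{(n-1)a},& n(1+\eta)<1+\eta_1,\\[2mm] 1+1/\eta,& n(1+\eta)\ge1+\eta_1.\end{cases}$$

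In particular, $\Gamma_1=1+1/\eta_1$.

**Theorem 3.1.** *Fix $0<\eta\le\eta_1$ and a frequency structure on $n$ lines. Let the suprema below run over all $x\ge0$, all $\delta>0$ and all claim distributions satisfying (A). Then*

$$\Gamma_n\le\sup\frac{\varphi(x)}{\varphi^0(x)}\le C\,\Gamma_n,\qquad\qquad \Gamma_n\le\sup\frac{V(x)}{V^0(x)}\le5C\,\Gamma_n .$$

*Here $C=1$ for independent lines, and $C=710\,n^6\nu/\min_i\nu_i$ in general.*

This determines the order of the largest advantage of separate XL treaties over a common one.

**Corollary 3.1.** *In the setting of Theorem 3.1,*

$$\frac{\Gamma_n}{C\,\Gamma_1}\le\sup\frac{V(x)}{V^c(x)}\le5C\,\Gamma_n .$$

*Let $\eta\to0$ with $\eta_1$ and the frequency structure fixed. The supremum has exact order $\eta^{-(n-1)/(1+\eta_1)}$ if $n<1+\eta_1$, and $\eta^{-1}$ otherwise.*

For independent lines, a similar power bound holds without (A).

**Theorem 3.2.** *For independent lines with arbitrary claim distributions of finite mean, and all $\delta>0$,*

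$$\varphi\le\big(e(1+1/\eta)\big)^{n/\eta_1}\varphi^0,\qquad V\le17\big(e(1+1/\eta)\big)^{n/\eta_1}V^0 .$$

The last result covers every kind of treaty.

**Theorem 3.3.** *For every frequency structure, all claim distributions of finite mean and all $\delta>0$,*

$$V^*\le\rho(\eta)V^0,\qquad \rho(\eta)=\frac{1+\eta+\sqrt{1+2\eta}}{\eta}<2\Big(1+\frac1\eta\Big).$$

By Theorem 3.1 with $n$ large, $\rho(\eta)$ is within a factor 2 of the best constant, whatever the value of $\eta_1$.

## 4 Numerical results

**Example 4.1.** Take $\eta_1=3.5$, as in Masoumifard and Zokaei (2020b). The formulas give the following rounded values.

| $\eta$ | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_3$ | $\Gamma_4$ | $\Gamma_n$, $n\ge5$ | $\rho(\eta)$ |
|---|---|---|---|---|---|---|
| 3 | 1.29 | 1.33 | 1.33 | 1.33 | 1.33 | 2.22 |
| 0.1 | 1.29 | 2.69 | 5.34 | 10.3 | 11 | 22.0 |
| 0.01 | 1.29 | 4.41 | 14.3 | 45.1 | 101 | 202 |

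Their first example has $\eta=3$. At that loading, no choice of lines, dependence or treaties multiplies the dividend value by more than 2.22. At $\eta=0.01$, three independent lines with separate XL treaties can be worth more than 11 times as much as with a common one.

**Example 4.2.** Take three independent lines, $\eta=0.1$ and $\eta_1=3.5$. In Proposition 3.2 let $i(j)=j$ and $(m_1,m_2,m_3)=(0.24,\,0.19,\,0.57)$. Then $(d_1,d_2,d_3)=(1.1,\,0.86,\,0.67)$, and the first two indices are free. In the limit, separate treaties multiply $\varphi^0(0)$ by at least $1.1/0.67>1.64$. A common treaty multiplies it by at most $9/7$. By Lemma 3.1, suitable claim distributions and a small $\delta$ give $V(0)>1.27\,V^c(0)$.

## 5 Conclusion

Under (A), each additional XL treaty adds $1/(1+\eta_1)$ to the exponent of the largest gain while $n<1+\eta_1$. From then on the exponent is one. The gains are approached at zero capital, with a small discount rate and widely separated claim sizes, so a typical portfolio may gain much less.

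We have not determined the best constant for dividends, which lies between 1 and 5 for independent lines. Also open are the exact exponent without (A), and whether $C$ can be chosen independently of the claim frequencies.

## Appendix A

**Proof of Lemma 3.1.** Let $Z=X+D$ be the surplus before dividends. Since $e^{-\Phi R}-e^{-\Phi Y}\le\Phi(Y-R)$, every treaty satisfies

$$\Phi p_R-\mathcal E[1-e^{-\Phi R}]\le\psi(\Phi)=\delta .$$

So $e^{\Phi Z_t-\delta t}$ is a supermartingale. If $\zeta$ is an independent exponential time of rate $\delta$, optional stopping gives $P(\sup_{t\le\zeta}Z_t\ge x+y)\le e^{-\Phi y}$. The expected discounted dividends equal $E\,D_{\zeta\wedge\tau}$, which is at most $E\sup_{t\le\zeta\wedge\tau}Z_t\le x+\ell$.

For $b\ge x$, let $\varphi(x,b)$ be the supremum of $P_x(T_b<\tau)$ without dividends. Then $\varphi(x,b)\varphi^0(b)\le\varphi(x)\le\varphi(x,b)$, so $\varphi(x,b)\to\varphi(x)$ as $b\to\infty$. Applying the estimate above from the time $Z$ reaches $b$ gives $V(x)\le b+\ell\,\varphi(x,b)$. Since $\delta\ell=\psi(\Phi)/\Phi\to\mu$, we obtain $\limsup\delta V(x)\le\mu\varphi(x)$.

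For the reverse bound, reach $b$ with probability close to $\varphi(x,b)$. Then stop reinsuring and pay dividends at rate $\mu-\varepsilon$. The subsequent survival probability tends to one as $b\to\infty$. Let $\delta\to0$, then $b\to\infty$, then $\varepsilon\to0$. The other two pairs are treated identically. $\square$

**Proof of Lemma 3.2.** Without dividends, $u(X_{t\wedge\tau})$ is a bounded supermartingale. Hence $\varphi(x)\le u(x)/u(\infty)\le\Gamma\varphi^0(x)$.

Put $b=\ell/2$. If $x\ge b$, then $V(x)\le x+\ell\le3x\le3V^0(x)$. Now let $x<b$. The strategy that waits for $b$ and then pays everything gives, by (1) and (2),

$$V^0(x)\ge b\,\frac{W_\delta(x)}{W_\delta(b)}\ge\frac{\ell}{2\sqrt e}\,\frac{W(x)}{W(b)}\ge\frac{\ell}{2\sqrt e\,\Gamma}\,\frac{u(x)}{u(b)}. \tag{3}$$

We use the following verification rule. Let $b'\in[x,b]$, and let $v$ be a positive multiple of $u$ with $v(b')\ge b'+\ell$. If $b'=x$, or if $v'\ge1$ on $[0,b')$, then $V(x)\le v(x)$. Indeed, by the chain rule for paths of finite variation, $e^{-\delta t}v(X_t)+\int_0^te^{-\delta s}dD_s$ is a supermartingale up to $T_{b'}\wedge\tau$. The surplus has no upward jumps, and Lemma 3.1 bounds the continuation value at $b'$ by $v(b')$.

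(i) Let $b'$ maximize $u(y)/(y+\ell)$ on $[x,b]$, and put $v=(b'+\ell)u/u(b')$. If $b'>x$, the left derivative of $v$ at $b'$ is at least one, so $v'\ge1$ on $[0,b')$. Thus $V(x)\le v(x)\le\frac32\ell\,u(x)/u(b)$. Combine this with (3) and $3\sqrt e<5$.

(ii) Put $q=u'/u$ and $b'=\sup\big(\{x\}\cup\{y\in[x,b]:q(y)\ge1/\ell\}\big)$. Then $u(b)\le\sqrt e\,u(b')$. Suppose $b'>x$, and let $y<b'$, so that $q(y)\ge1/\ell$.

If $u(b')\le2u(y)$, then $u'(y)\ge u(b')/(2\ell)$. Otherwise choose $z\in(y,b')$ with $u(z)=2u(y)$. Then $q(y)\ge(\log2)/z$. The supermartingale property without reinsurance and the subadditivity of $W$ give

$$\frac{u(b')}{u(z)}\le\frac{W(b')}{W(z)}\le\frac{2b'}z\le\frac\ell z .$$

Hence $u'(y)\ge u(b')(\log2)/(2\ell)\ge u(b')/(3\ell)$.

The rule therefore applies to $v=3\ell u/u(b')$ and gives $V(x)\le3\sqrt e\,\ell\,u(x)/u(b)$. Combine this with (3) and $6e<17$. $\square$

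**Proof of Proposition 3.1.** *Step 1: construction.* Let $g\ge0$ be locally bounded and $f=1+\int_0^{\cdot}g$. For independent lines, $\mathcal L_Mf(x)=p_Mg(x)-N(x,M)$, where $N=\sum_iN_i$ and

$$N_i(x,M_i)=\int_0^{M_i\wedge x}g(x-y)\Pi_i(y)\,dy+\Pi_i(x)1_{\{M_i>x\}} .$$

A finite priority above $x$ has the same $N_i$ as $M_i=\infty$ and costs at least as much. So it suffices to consider $M_i\in[0,x]\cup\{\infty\}$. Define

$$Tg(x)=\inf\{N(x,M)/p_M:\ p_M>0\}.$$

We use monotone iteration, as in Hipp and Vogt (2003), but add a running infimum. Put $g_0=\nu/p$ and $g_{j+1}(x)=\inf_{t\le x}Tg_j(t)$. The operator $T$ is monotone and $Tg_0(0)\le\nu/p$, so the $g_j$ decrease. Infima commute with decreasing limits, so the limit satisfies

$$g(x)=\inf_{t\le x}Tg(t). \tag{4}$$

Thus $g$ is nonincreasing and $f$ is a supersolution.

To see that $g>0$, use $\kappa\lambda>p$ to choose $y_0>0$ with $\kappa\sum_i\lambda_i(y_0)>p$ and $c_0=\min_i\Pi_i(y_0)>0$. If $p_M>0$, some $M_i$ exceeds $y_0$. Therefore

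$$pTg(x)\ge c_0\quad(x<y_0),\qquad pTg(x)\ge\frac{c_0y_0}2\inf_{[0,\,x-y_0/2]}g\quad(x\ge y_0). \tag{5}$$

Positivity follows from (4) by induction in steps of $y_0/2$.

*Step 2: a formula for the Hamiltonian.* Put $H(x,\gamma)=\min_M\{N(x,M)-p_M\gamma\}$. It is continuous in $x$, because the $\Pi_i$ are continuous and finite priorities can be written as $s_ix$ with $s_i\in[0,1]$. We know that $H(x,g(x))\ge0$, and we must prove equality.

Let $t(v)$ be the length of $\{s:g(s)>v\}$. Fix $x$, and put $\gamma=g(x)$ and $z=t(\kappa\gamma)$. For $v\ge\gamma$ we have $t(v)\le x$, and

$$g(s)=\gamma+\int_\gamma^\infty1_{\{s<t(v)\}}\,dv\quad\text{for a.e. }s\le x .$$

Now

$$N-p_M\gamma=\sum_i\big[N_i+\kappa\gamma\lambda_i(M_i)-\gamma\lambda_i(0)\big]-\mu\gamma .$$

For $M_i=\infty$, the $i$th bracket equals

$$A_i(x)=\Pi_i(x)-\gamma\lambda_i(x)+\int_\gamma^\infty\big[\lambda_i(x-t(v))-\lambda_i(x)\big]\,dv .$$

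Since $g(x-y)$ is nondecreasing in $y$, the best priority in $[0,x]$ is $x-z$. For this priority,

$$N_i+\kappa\gamma\lambda_i(M_i)=\int_0^x\big(g(x-y)\wedge\kappa\gamma\big)\Pi_i(y)\,dy+\kappa\gamma\lambda_i(x), \tag{6}$$

and the bracket equals

$$B_i(x)=\int_\gamma^{\kappa\gamma}\lambda_i(x-t(v))\,dv .$$

Consequently

$$H(x,\gamma)+\mu\gamma=\sum_i\min\{A_i(x),B_i(x)\}. \tag{7}$$

*Step 3: $H(\cdot,\gamma)$ is nonincreasing on any open interval where $g\equiv\gamma$.* On such an interval (7) holds with $\gamma$, $z$ and $t(\cdot)$ fixed. The function

$$\xi(r)=r-\gamma+\int_\gamma^\infty\big(e^{rt(v)}-1\big)\,dv$$

is continuous and strictly increasing, with $\xi(0)<0\le\xi(\gamma)$. Let $r_*>0$ be its zero. By (A), $\chi(y)=e^{r_*y}\lambda_i(y)$ is convex. Using $\xi(r_*)=0$, we find

$$e^{r_*x}A_i(x)=-\chi'(x)+\int_\gamma^\infty e^{r_*t(v)}\big[\chi(x-t(v))-\chi(x)\big]\,dv .$$

By convexity, this is nonincreasing in $x$.

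Next consider a point where $B_i(x)\le A_i(x)$. The function $r_i=\Pi_i/\lambda_i$ is nonincreasing. Put $\bar r=r_i(x-z)$. For $v\ge\kappa\gamma$ we have $t(v)\le z$, so $\lambda_i(x-t(v))\le e^{\bar rt(v)}\lambda_i(x)$. Thus

$$0\le\frac{A_i(x)-B_i(x)}{\lambda_i(x)}=r_i(x)-\kappa\gamma+\int_{\kappa\gamma}^\infty\Big[\frac{\lambda_i(x-t(v))}{\lambda_i(x)}-1\Big]dv\le\xi(\bar r),$$

and so $\bar r\ge r_*$. For $\gamma\le v\le\kappa\gamma$ we have $t(v)\ge z$, hence $r_i(x-t(v))\ge r_*$. This gives $B_i'(x)\le-r_*B_i(x)$.

The continuous function $e^{r_*x}\min\{A_i,B_i\}$ therefore has nonpositive upper right Dini derivative throughout the interval, and is nonincreasing. By (7), the positive function $e^{r_*x}(H(x,\gamma)+\mu\gamma)$ is nonincreasing. Hence so is $H(\cdot,\gamma)$.

*Step 4: equality.* Suppose $H(x_1,\gamma)>0$ with $\gamma=g(x_1)$. Note that $H(x,\gamma)\ge\varepsilon>0$ implies $Tg(x)\ge\gamma+\varepsilon/p$. By (4), this excludes $x_1=0$. Let $x_0\ge0$ be minimal such that $H(\cdot,\gamma)>0$ on $(x_0,x_1]$.

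On each compact subinterval of $(x_0,x_1]$, the infimum of $Tg$ exceeds $\gamma$. So (4) forces $g\equiv\gamma$ on $(x_0,x_1]$. Step 3 and continuity give $H(x_0,\gamma)>0$, and minimality then gives $x_0=0$. But now $\inf_{[0,x_1]}Tg>\gamma=g(x_1)$, which contradicts (4). $\square$

**Proof of Proposition 3.2.** Let $L$ be large. For $1\le j\le J$, claims of *type $j$* are exponential with mean $L^{2j}$ and form a fraction $m_jL^{-2j}/\nu_{i(j)}$ of the claims of line $i(j)$. All remaining claims, of *type 0*, are exponential with mean $1/L$. Type $j\ge1$ contributes $m_j$ to $\lambda$, so $p\to d_1$ as $L\to\infty$.

Put $b_j=L^{2j+1}$. Stage 0 takes the surplus from $0$ to $b_0$, and stage $j\ge1$ takes it from $b_{j-1}$ to $b_j$. If $j$ is free, line $i(j)$ has priority $b_{j-1}$ throughout stage $j$. No other reinsurance is bought.

We use two classical facts about a compound Poisson surplus with mean drift $c>0$ and $\sigma^2=\mathcal E[R^2]<\infty$. Ignoring ruin, the mean time to rise by $b$ is $b/c$. The ruin probability from $x$ is at most $\sigma^2/(2cx)$, by Markov's inequality and the Pollaczek–Khinchine mean. By Cauchy–Schwarz, $\sigma^2$ is at most $n$ times the sum of the corresponding quantities for the single lines.

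In stage $j$, omit the claims of types above $j$ and leave the net premium unchanged. Without reinsurance, the mean drift tends to $d_{j+1}$. In a free stage it tends to

$$d_j-\kappa\sum_{l\ge j,\ i(l)=i(j)}m_l>0,$$

because the fraction of the mean of a type $l$ claim that lies above $b_{j-1}$ tends to one for $l\ge j$ and to zero for $l<j$. In either case the passage takes mean time $O(L^{2j+1})$. The omitted claims arrive at rate $O(L^{-2j-2})$. So omitting them changes the probability of completing the stage by $O(1/L)$.

Let $\varphi_j$ be the survival function with premium $p$, no reinsurance, and only the types up to $j$. Then $\varphi_j(0)\to d_{j+1}/d_1$ by (1). Also $\varphi_j(b_j)\to1$, since $\sigma^2=O(L^{2j})$. Thus ruin in stage 0, or after stage $J$, has probability tending to zero.

Suppose $j$ is not free. Removing type $j$ can only help the surplus reach $b_{j-1}$ from zero, so

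$$\frac{\varphi_j(0)}{\varphi_j(b_{j-1})}\le\frac{\varphi_{j-1}(0)}{\varphi_{j-1}(b_{j-1})}.$$

Hence stage $j$ is completed with probability at least $d_{j+1}/d_j-o(1)$.

If $j$ is free, then $\sigma^2=O(L^{2j-2}+L^{-2j}b_{j-1}^2)=O(L^{2j-2})$. Ruin from $b_{j-1}$ then has probability $O(1/L)$.

By the strong Markov property, $\varphi(0)\ge\prod_{j\text{ not free}}d_{j+1}/d_j-o(1)$. Divide by $\varphi^0(0)=\eta/(1+\eta)=\prod_jd_{j+1}/d_j$. $\square$

The upper bounds rest on two more lemmas. The first compares a supersolution with $W$.

**Lemma A.1.** *Let $f$ be a supersolution for independent lines with $f(0)=1$, and put $h(x)=pf(x)-\int_0^xf(x-y)\Pi(y)\,dy$. Then $f$ is bounded, $h$ decreases from $p$ to $\mu f(\infty)$, and*

$$\mu f(\infty)\,W\le f\le pW .$$

**Proof.** Almost everywhere, $h'=\mathcal L_{(\infty,\dots,\infty)}f\le0$. Also $h\ge\mu f$, so $f$ is bounded, and $h(\infty)=\mu f(\infty)$ by monotone convergence. Laplace transforms give $f(x)=\int_{[0,x]}h(x-y)\,dW(y)$, where $dW$ includes the atom at zero. The bounds follow. $\square$

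The second passes from independent to dependent lines.

**Lemma A.2.** *Given a portfolio, consider independent lines with the same $\nu_i$ and $F_i$, and let $\widetilde W$ be their scale function. Let $f$ be a supersolution for them with $f(0)=1$, with $f'\le\nu/p$ nonincreasing, and with $c\widetilde W\le f\le\Gamma c\widetilde W$. Then the given portfolio has a supersolution $u$ with $u'$ nonincreasing and*

$$c'W\le u\le710\,n^6\frac{\nu}{\min_i\nu_i}\,\Gamma c'W$$

*for some $c'>0$. The same holds if only common priorities are considered.*

**Proof.** Put $K=n^4\nu/\min_i\nu_i$ and $u=f+6\sqrt{Kf}+17nK$ on $[0,\infty)$. Then $u'$ is nonincreasing and $f\le u\le24nKf$.

Fix $x$ and $M$, and write $f$ for $f(x)$. For an event, let $\Delta_i=1-f(x-U_i\wedge M_i)/f$ if line $i$ is hit, and $\Delta_i=0$ otherwise. Put $S=\sum_i\Delta_i$, $s=S\wedge1$ and $Q=p_Mf'(x)/f$. The hypotheses give $Q\le\mathcal E[S]$ and $Q\le\nu/f$.

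The function $y\mapsto f(x)-f(x-y)$ is convex on $[0,x]$ and vanishes at zero, so it is superadditive there. Hence $f(x-R)\le(1-s)f$, and $S>1$ implies $R>x$. Since $\sqrt{1-s}\le1-s/2-s^2/8$,

$$\mathcal L_Mu(x)\le\big(f+3\sqrt{Kf}\big)\big(Q-\mathcal E[s]\big)-\tfrac34\sqrt{Kf}\;\mathcal E[s^2]-17nK\,\mathcal E[1_{\{S>1\}}]. \tag{8}$$

Moreover $Q-\mathcal E[s]\le\mathcal E[(S-1)^+]\le n\,\mathcal E[1_{\{S>1\}}]$.

If $f\le8K$, then $f+3\sqrt{Kf}\le17K$, and the right side of (8) is nonpositive. It is also nonpositive if $\mathcal E[S]\ge nQ$, because $s\ge S/n$.

In the remaining case, $f>8K$ and $\mathcal E[S]<n\nu/f$. Pointwise,

$$(S-1)^+\le\sum_i\sum_{j\ne i}1_{\{\Delta_i>1/n\}}\Delta_j,\qquad \sum_i1_{\{\Delta_i>1/n\}}\le n^3s^2 .$$

Given the class, the $\Delta_i$ are independent, and the conditional mean of $\Delta_j$ is at most $\mathcal E[\Delta_j]/\nu_j$. Therefore

$$\mathcal E[(S-1)^+]\le\frac{\mathcal E[S]}{\min_i\nu_i}\,n^3\,\mathcal E[s^2]\le\frac Kf\,\mathcal E[s^2].$$

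For $f>8K$ we have $(f+3\sqrt{Kf})K/f<2.1K<\frac34\sqrt{Kf}$. So (8) is again nonpositive, and $u$ is a supersolution.

It remains to compare $W$ with $\widetilde W$. We have $\psi(\theta)=\mu\theta+\mathcal E[k(Y)]$, where $k(y)=e^{-\theta y}-1+\theta y$. Since $k$ is convex, $k(0)=0$ and $k(ny)\le n^2k(y)$,

$$\sum_ik(y_i)\le k\Big(\sum_iy_i\Big)\le n\sum_ik(y_i).$$

Thus $\widetilde\psi\le\psi\le n\widetilde\psi$. Monotonicity and subadditivity of $W$ give the usual renewal estimate

$$e^{-1}W(1/\theta)\le\frac\theta{\psi(\theta)}=\int_0^\infty e^{-y}W(y/\theta)\,dy\le2W(1/\theta),$$

and the same holds for $\widetilde W$. Hence $W/(2e)\le\widetilde W\le2enW$. The total loss is a factor $24nK\cdot4e^2n<710\,n^2K$. $\square$

**Proof of Theorem 3.1.** *Upper bounds.* If $n(1+\eta)\ge1+\eta_1$, apply Lemma 3.2 to $u\equiv1$, using $\mu W\le1\le pW$. Otherwise, by Lemmas 3.2, A.1 and A.2, it suffices to consider independent lines and prove that the function of Proposition 3.1 satisfies

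$$\frac p{\mu f(\infty)}\le\Gamma_n. \tag{9}$$

*Step 1: layers that are never ceded.* Define

$$S_i=\{y:\kappa\lambda_i(y)\le d(y)\},\qquad \Pi_i^+=\Pi_i1_{S_i},\qquad \Pi_i^-=\Pi_i-\Pi_i^+,\qquad \Pi^\pm=\sum_i\Pi_i^\pm .$$

Fix $x$ and use the notation of (7), where now $H(x,\gamma)=0$. For every $j$,

$$A_j(x)\ge-\gamma\lambda_j(x),\qquad B_j(x)\ge\eta_1\gamma\lambda_j(x-z)\ge0 .$$

Call line $i$ ceded if $B_i(x)\le A_i(x)$. For a ceded line, (7) and $\gamma>0$ give

$$\eta_1\lambda_i(x-z)\le\mu+\sum_{j\ne i}\lambda_j(x).$$

Since the $\lambda_j$ are nonincreasing, $[x-z,x]\subset S_i$.

At the optimal priorities, $pg(x)=\sum_i[N_i+\kappa\gamma\lambda_i(M_i)]$. The $i$th term is at least

$$\Pi_i^-(x)+\int_0^xg(x-y)\Pi_i^-(y)\,dy+g(x)\int_0^x\Pi_i^+(y)\,dy .$$

For a line that is not ceded, this follows from $g(x-y)\ge g(x)$. For a ceded line it follows from (6), because $\Pi_i^-$ vanishes on $[x-z,x]$ and $g(x-y)\le\kappa\gamma$ for $y<x-z$. Summing over $i$ and using $p=d(x)+\int_0^x\Pi$, we get

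$$\Big(d(x)+\int_0^x\Pi^-\Big)g(x)\ge\Pi^-(x)+\int_0^xg(x-y)\Pi^-(y)\,dy. \tag{10}$$

*Step 2: integration.* Put $\Lambda(x)=\exp\int_x^\infty\Pi^-/d$ and $w=\Lambda/d$. The weight $w$ is bounded, and it is nondecreasing because $(\log w)'=\Pi^+/d$ almost everywhere. Also $\int_t^\infty w\Pi^-=\Lambda(t)-1$. Since $w(t+y)\ge w(t\vee y)$,

$$\int_0^\infty w(t+y)\Pi^-(y)\,dy\ge w(t)\int_0^t\Pi^-+\Lambda(t)-1 .$$

Multiply (10) by $w(x)$ and integrate. All terms are finite because $g$ is integrable, and we obtain

$$\int_0^\infty g(t)\Big[\Lambda(t)+w(t)\int_0^t\Pi^-\Big]dt\ge\Lambda(0)-1+\int_0^\infty g(t)\Big[\Lambda(t)-1+w(t)\int_0^t\Pi^-\Big]dt .$$

This says that $f(\infty)\ge\Lambda(0)$. As $\int_0^\infty\Pi/d=\log(p/\mu)$, it follows that

$$\log\frac p{\mu f(\infty)}\le\int_0^\infty\frac{\Pi^+(y)}{d(y)}\,dy. \tag{11}$$

*Step 3: the largest value of (11).* Put $\omega_i=\lambda_i/d$. Then $S_i=\{\omega_i\le a\}$ and $\Pi_i/d=-\omega_i'+\omega_i\Pi/d$. Since $\omega_i(\infty)=0$,

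$$-\int_0^\infty\omega_i'\,1_{\{\omega_i\le a\}}\,dy=\omega_i(0)\wedge a\le a .$$

Next, $\sum_i\omega_i=1-\mu/d$. Put $d_*=\mu/(1-na)$, which is less than $p$. Where $d>d_*$, some $\omega_i$ exceeds $a$, so $\sum_i\omega_i1_{\{\omega_i\le a\}}\le(n-1)a$. Substituting $s=d(y)$ gives

$$\int_0^\infty\frac{\Pi^+}d\,dy\le na+\int_\mu^{d_*}\Big(1-\frac\mu s\Big)\frac{ds}s+(n-1)a\log\frac p{d_*}=\log\frac{d_*}\mu+(n-1)a\log\frac p{d_*}.$$

The last expression is $\log\Gamma_n$, which proves (9).

*Lower bounds.* Fix $0<\alpha<\min\{a,\,1/(n(1+\eta))\}$ and put $s_*=\eta/(1-n\alpha)<1+\eta$. For $s\in[\eta,1+\eta]$ define

$$y_i(s)=\min\Big\{\alpha s,\frac{s-\eta}n\Big\}\quad(i<n),\qquad y_n(s)=s-\eta-\sum_{i<n}y_i(s).$$

These functions are strictly increasing and vanish at $\eta$. We have $y_i(s)\le\alpha s$ whenever $i<n$ or $s\le s_*$.

Take a partition $1+\eta=s_0>s_1>\dots>s_N=\eta$ containing $s_*$. For $r=1,\dots,N$ in turn, list the $n$ masses $y_i(s_{r-1})-y_i(s_r)$, and assign the $i$th to line $i$. Apply Proposition 3.2 to this list.

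For the mass $m_j$ belonging to $(r,i)$, the sum in the definition of a free index is $y_i(s_{r-1})$, and $s_r\le d_j\le s_{r-1}$. Since $\kappa\alpha<1$, a fine enough partition makes $j$ free whenever $i<n$ or $s_{r-1}\le s_*$. Also $\log(d_j/d_{j+1})\ge m_j/d_j$. As the mesh tends to zero, the sum of $m_j/d_j$ over these indices tends to

$$\int_\eta^{s_*}\frac{ds}s+(n-1)\alpha\int_{s_*}^{1+\eta}\frac{ds}s=\log\frac1{1-n\alpha}+(n-1)\alpha\log\big[(1-n\alpha)(1+1/\eta)\big].$$

Letting $\alpha$ increase to its upper limit gives $\log\Gamma_n$ in both cases of the definition. Thus $\sup\varphi(0)/\varphi^0(0)\ge\Gamma_n$. Lemma 3.1 transfers this to dividends. $\square$

**Proof of Corollary 3.1.** The upper bound follows from $V^c\ge V^0$.

Independent lines with a common priority behave as a single line with function $\sum_i\lambda_i$. This line satisfies (A), since sums of log-convex functions are log-convex. The preceding proof with one line, followed by Lemma A.2 if the lines are dependent, gives $\varphi^c\le C\Gamma_1\varphi^0$. By Lemma 3.1,

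$$\lim_{\delta\to0}\frac{V(0)}{V^c(0)}=\frac{\varphi(0)}{\varphi^c(0)}\ge\frac{\varphi(0)}{C\Gamma_1\varphi^0(0)} .$$

Now use the lower bound of Theorem 3.1. The orders are read off from the formula for $\Gamma_n$. $\square$

**Proof of Theorem 3.2.** If $\eta_1=\eta$, use $u\equiv1$ in Lemma 3.2 and $1+1/\eta\le e^{1/\eta}$. So let $\eta_1>\eta$.

For a nonincreasing $q:[0,\infty)\to[0,\nu/p]$, put $f=\exp\int_0^{\cdot}q$, $g=qf$ and

$$\sigma(x,y)=\frac{f(x-y)}{f(x)}=1_{\{y\le x\}}\exp\Big(-\int_{x-y}^xq\Big).$$

This is nondecreasing in $x$ and nonincreasing in $q$. With $N$ and $T$ as in the proof of Proposition 3.1,

$$N(x,M)/f(x)=\sum_i\nu_iE[1-\sigma(x,U_i\wedge M_i)].$$

So the map $q\mapsto Tg/f$ is monotone and preserves this class of functions. Its iterates from $q\equiv\nu/p$ decrease to a fixed point $q$, which is positive by (5). The corresponding $f$ is a supersolution with $f'/f$ nonincreasing. Let $h$ be as in Lemma A.1.

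Fix $x$. By compactness there are $M_i\in[0,x]\cup\{\infty\}$ with $p_Mg(x)=N(x,M)$. Since $g(x-y)\ge g(x)\sigma(x,y)$, this gives $p_M\ge\sum_i\int_0^{M_i}\sigma(x,y)\Pi_i(y)\,dy$. As $\sigma\le1$,

$$\frac{h(x)}{f(x)}=p-\sum_i\int_0^\infty\sigma(x,y)\Pi_i(y)\,dy\ge\eta_1\sum_i\lambda_i(M_i).$$

Also $\mu\le h/f\le p$. Hence, for $y\ge M_i$,

$$\frac{f(x)}{h(x)}\,\Pi_i(y)\le w_i(y):=\frac{\Pi_i(y)\,1_{\{\eta_1\lambda_i(y)\le p\}}}{\max\{\mu,\eta_1\lambda_i(y)\}} .$$

For almost every $x$,

$$-h'(x)=\sum_{i:\,M_i\le x}\Big[\Pi_i(x)+\int_{M_i}^xg(x-y)\Pi_i(y)\,dy-\kappa g(x)\lambda_i(M_i)\Big].$$

We have $f(x)\sigma(x,x)=1$. For $y<x$ we have, almost everywhere, $\partial_x\sigma\ge0$ and $g(x-y)-g(x)\le f(x)\,\partial_x\sigma(x,y)$. Therefore

$$-\frac{h'(x)}{h(x)}\le\sum_i\Big[w_i(x)\sigma(x,x)+\int_0^xw_i(y)\,\partial_x\sigma(x,y)\,dy\Big].$$

Integrate over $x$ and use $\sigma(y,y)+\int_y^\infty\partial_x\sigma(x,y)\,dx\le1$. This gives

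$$\log\frac p{\mu f(\infty)}\le\sum_i\int_0^\infty w_i(y)\,dy\le n\int_0^{p/\eta_1}\frac{ds}{\max\{\mu,\eta_1s\}}=\frac n{\eta_1}\Big(1+\log\frac p\mu\Big).$$

Lemmas A.1 and 3.2(ii) complete the proof. $\square$

**Proof of Theorem 3.3.** Put $\rho=\ell/V^0(0)$, so that $\rho\ge1$ by Lemma 3.1. For $0\le b<b'$, consider paying $b'-b$ each time the surplus reaches $b'$. By (1), this strategy has value $(b'-b)/\big(p\,(W_\delta(b')-W_\delta(b))\big)$ at zero. Hence $W_\delta'\ge\rho\Phi/p$ almost everywhere.

Multiplying the density (2) by $e^{\Phi y}$ gives a density of total mass $1-\delta/(p\Phi)$. Its renewal measure consists of a unit atom at zero and the density $p(W_\delta'-\Phi W_\delta)$. So $W_\delta'\ge\Phi W_\delta$ almost everywhere, and

$$\int_0^\infty(W_\delta'-\Phi W_\delta)\,dx=\frac\Phi\delta-\frac1p\le\frac1\mu-\frac1p=\frac1{p\eta},$$

where we used $\delta=\psi(\Phi)\ge\mu\Phi$. The integral is also at least

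$$\int_0^\infty\Big(1-\frac{pW_\delta}\rho\Big)^+W_\delta'\,dx=\int_{1/p}^{\rho/p}\Big(1-\frac{pw}\rho\Big)dw=\frac{(\rho-1)^2}{2\rho p}.$$

Thus $(\rho-1)^2\le2\rho/\eta$, which gives $\rho\le\rho(\eta)$. Finally,

$$V^*(x)\le x+\ell\le\rho\,\big(x+V^0(0)\big)\le\rho\,V^0(x).\qquad\square$$

## References

Avram, F., Palmowski, Z. and Pistorius, M. R. (2007), 'On the optimal dividend problem for a spectrally negative Lévy process', *Annals of Applied Probability* 17, 156–180.

Azcue, P. and Muler, N. (2005), 'Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model', *Mathematical Finance* 15, 261–308.

Brown, M. (1980), 'Bounds, inequalities, and monotonicity properties for some specialized renewal processes', *Annals of Probability* 8, 227–240.

Chen, M., Yuen, K. C. and Wang, W. (2020), 'Optimal reinsurance and dividends with transaction costs and taxes under thinning structure', arXiv:2007.00233.

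de Finetti, B. (1957), 'Su un'impostazione alternativa della teoria collettiva del rischio', *Transactions of the XVth International Congress of Actuaries* 2, 433–443.

Gerber, H. U. (1969), 'Entscheidungskriterien für den zusammengesetzten Poisson-Prozess', *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker* 69, 185–228.

Hipp, C. and Vogt, M. (2003), 'Optimal dynamic XL reinsurance', *ASTIN Bulletin* 33, 193–207.

Kyprianou, A. E. (2014), *Fluctuations of Lévy Processes with Applications*, 2nd edn, Springer.

Loeffen, R. L. (2008), 'On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes', *Annals of Applied Probability* 18, 1669–1680.

Masoumifard, K. and Zokaei, M. (2020a), 'The optimal dynamic reinsurance strategies in multidimensional portfolio', arXiv:2001.01646.

Masoumifard, K. and Zokaei, M. (2020b), 'Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business', arXiv:2002.03295.

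Schmidli, H. (2001), 'Optimal proportional reinsurance policies in a dynamic setting', *Scandinavian Actuarial Journal* 2001(1), 55–68.

Wang, G. and Yuen, K. C. (2005), 'On a correlated aggregate claims model with thinning-dependence structure', *Insurance: Mathematics and Economics* 36, 456–468.
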